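\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Mc}{\cM_l^{\rm c}}
\newcommand{\Mnc}{\cM_l^{\rm nc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Which Training Objectives Prevent Model Collapse\\ in Structured Interactive Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
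\maketitle

\begin{abstract}
Generative models are increasingly trained on one another's outputs. For regular parametric families, Wu, Zhou and Su showed that model collapse in such a network is decided by reachability: a model is safe exactly when it and all of its ancestors can be reached from a stable data source. Their experiments suggested that this rule is far more general. Neural networks, however, are singular statistical models, and the theory does not apply to them.

We determine how far the rule extends. Our setting covers every model class on a finite sample space that is definable in an o-minimal structure, including transformers of any size. The answer depends on the training objective: with at least four possible outcomes, \emph{reachability protects every such class on every graph if and only if the objective is locally Euclidean}. Maximum likelihood is of this kind. Its risk ratio is asymptotically at most the squared expected lineage depth, for exponentially many rounds, and this architecture-free bound is sharp on every graph. Every other objective admits a network in which all models receive fresh real data and yet, with probability bounded away from zero, reach constant error after $O(\log n)$ rounds of $n$ samples. For Wasserstein training with $m$ teachers per model, the critical share of real data is exactly $(m-1)/(2m-1)$. We also find the graph criterion that replaces reachability when models reuse their own outputs: no upstream strongly connected component may contain three or more models.
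\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Much of the data used to train a generative model is now written by other generative models. Errors can therefore be inherited, and repeated retraining can make them grow. This phenomenon is called \emph{model collapse} \cite{shumailov,alemohammad}. The usual remedy is to keep some real data in the training set, so that inherited errors are diluted in every round.

Dilution is enough only if fitting the model does not enlarge the errors again. For a regular parametric family it does not, because the family is flat to first order near the truth. Three features of modern practice put this reasoning in doubt.

\paragraph{Spare capacity.}
A network with more units than it needs can leave the truth in many directions, by switching on a spare unit, but not in all of them at once. Near the truth, the distributions it represents form a cone that is typically not convex. Such models are called \emph{singular} \cite{watanabe,drton}.

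\paragraph{Several teachers.}
Two teachers may use their spare capacity differently. The mixture of their outputs then lies outside the model class, at a distance comparable to their errors. The student must approximate this mixture, even though the class contains the truth.

\paragraph{Different objectives.}
Which approximation the student chooses depends on its loss. Likelihood training, the original GAN \cite{goodfellow} and the Wasserstein GAN \cite{arjovsky} all recover the truth from clean data, but they measure distance in different ways.

\subsection{Earlier work on a single model}

For one model retrained on its own outputs, Bertrand et al.\ \cite{bertrand} prove local stability under strong concavity of the log-likelihood. Guarantees for accumulating data are available for linear regression \cite{gerstgrasser}, exponential families \cite{dey}, and families with nondegenerate Fisher information \cite{barzilai}. The last paper also shows that consistency of maximum likelihood alone does not exclude collapse. Wang, Niu and Li \cite{wang} allow general learners and metrics, including the Wasserstein distance. They assume that the learner is accurate uniformly over a \emph{convex} set of distributions, so the mixtures that arise in training are always learnable.

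\subsection{Interactive learning beyond regular models}

Vu, Reeves and Wenger \cite{vu} analyze linear models that share a pool of synthetic data. Wu, Zhou and Su \cite{wzs} introduce general interaction graphs and obtain the reachability criterion, for least squares and for M-estimators with a unique population minimizer and a positive definite Hessian. They observe the same behavior in GANs and suggest that their theory holds well beyond these assumptions. Wei, Zhang and Zhang \cite{wei} allow heterogeneous models and give a sufficient spectral condition for local stability, again under strong concavity. None of these results covers a singular model. This leaves the following question open.
\begin{center}
\emph{Does reachability decide model collapse for arbitrary architectures, and if not, what does?}
\end{center}

\subsection{Main contributions}

\paragraph{The criterion holds for likelihood training of tame architectures.}
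We replace identifiability, smoothness and curvature conditions by \emph{tameness}, which standard networks satisfy automatically. For locally Euclidean objectives, the models declared safe by reachability keep a bounded risk ratio for $e^{cn}$ rounds. The others collapse, apart from at most finitely many choices of the truth (Theorem~\ref{thm:euclid}). We compute the exact worst-case risk ratio on every weighted graph (Theorem~\ref{thm:sharp}).

\paragraph{A characterization of the safe objectives.}
No other objective has this property (Theorem~\ref{thm:rigid}). Any departure from Euclidean geometry, however small, lets some ring of models amplify sampling noise exponentially. This happens although the models share one well-specified class, use one objective, and all receive fresh real data.

\paragraph{Sharp conditions for Wasserstein training.}
We find the exact share of real data that prevents this amplification (Theorem~\ref{thm:threshold}), and the graphs with self-loops on which it cannot occur (Theorem~\ref{thm:topology}). It needs at least three mutually dependent models, so it cannot be seen by studying one or two.

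\paragraph{Origins of the techniques.}
Approximating a model by its tangent cone goes back to Chernoff \cite{chernoff}, and Drton \cite{drton} justified it for semialgebraic models. The loss of a factor two in minimum-distance estimation is classical \cite{donoho}; see \cite{bkm} for sharp one-shot approximation factors. Euclidean spaces have been characterized through single nearest-point maps \cite{phelps} and through alternating ones \cite{stiles}. Our problem is to show that a gain can be repeated indefinitely, around a loop, within one fixed class and in the presence of noise. For this we combine Blaschke's characterization of ellipsoids with an extremal function in the style of Rota and Strang \cite{rota}.

\paragraph{Scope.}
We assume a finite sample space, a class that contains the truth, and exact minimization. Unlike \cite{wzs}, we keep mixing weights and sample sizes fixed in time and give each model its own samples. The constant $c$, and the sample size from which our bounds apply, depend on the class. The negative results concern classes that we construct. They do not assert that a particular deployed architecture collapses.

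\subsection{Organization}
Section~\ref{sec:setup} describes the training process and the assumptions. Section~\ref{sec:euclid} treats locally Euclidean objectives, and Section~\ref{sec:general} treats general ones. Appendix~\ref{app:main} proves the theorems, using lemmas established in Appendices~\ref{app:tame} and~\ref{app:amp}.

\subsection{Notation}
The letters $c$ and $C$ denote positive constants that may change between lines and never depend on the sample size. We write $\R_+u=\{au:a\ge0\}$ for the ray through $u$, and $\rho(\cdot)$ for the spectral radius. A norm is \emph{Euclidean} if it comes from an inner product. Cones need not be convex. A nonnegative matrix is \emph{primitive} if one of its powers has only positive entries. Inequalities between matrices are entrywise.

\section{A framework for interactive learning with singular models}\label{sec:setup}

We use the interaction graph $\cG=(\cM,\cE)$ of \cite{wzs}, with $\cM$ finite. An edge $(\nu,\mu)$ means that $\nu$ is a \emph{teacher} of $\mu$, and self-loops are allowed. The \emph{learning models} $\cM_l$ are those that have a teacher. The remaining set $\cM_u$ consists of natural data sources $\cM_{\rm nature}$ and of models that are trained once and then frozen. Let $\cM_l^\infty$ be the set of learning models that cannot be reached from $\cM_u$. Put
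\[
\Mc=\{\mu\in\cM_l:\ \mu\text{ belongs to or can be reached from }\cM_l^\infty\},\qquad \Mnc=\cM_l\setminus\Mc .
\]
The \emph{reachability criterion} says that the models in $\Mc$ collapse and those in $\Mnc$ do not.

Mixing weights are given by a row-stochastic matrix $P$. For $\mu\in\cM_l$ we require that $P_{\mu\nu}>0$ exactly when $\nu$ is a teacher of $\mu$. For $\mu\in\cM_u$ we set $P_{\mu\mu}=1$.

Data take values in a finite set $\Omega$, such as token sequences of bounded length or digital images. Let $\Delta$ be the set of distributions on $\Omega$, and let $H\subset\R^\Omega$ be the space of vectors with zero sum. The target $p_*\in\Delta$ has full support and belongs to a closed model class $\cF\subseteq\Delta$. To \emph{fit} a sample with empirical distribution $q$ is to return a minimizer of $D(q,\cdot)$ over $\cF$, where $D$ is the training objective. Ties are broken by an arbitrary fixed rule.
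\begin{itemize}
\item[-] \textbf{Initialization:} Natural sources have $\hat p_{0,\mu}=p_*$. Every other model fits $n$ independent draws from $p_*$.
\item[-] \textbf{Interactive training:} In round $t\ge1$, each $\mu\in\cM_l$ obtains $\hat p_{t,\mu}$ by fitting $n$ independent draws from $\sum_\nu P_{\mu\nu}\hat p_{t-1,\nu}$. Models in $\cM_u$ do not change.
\end{itemize}
Given the past, the samples of different models are independent.

\subsection{Assumptions}

\begin{ass}[Objective]\label{ass:D}
The function $D:\Delta\times\Delta\to[0,\infty]$ is lower semicontinuous and vanishes exactly on the diagonal. There is a norm $\|\cdot\|$ on $H$ such that
\[
\frac{D(q,p)}{\|q-p\|}\to1\qquad\text{as }(q,p)\to(p_*,p_*),\ q\ne p .
\]
We call $D$ \emph{locally Euclidean} if this norm is Euclidean.
\end{ass}

\begin{ass}[Tameness]\label{ass:tame}
The class $\cF$ is \emph{tame}, that is, definable in an o-minimal expansion of the real field \cite{vdd}.
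\end{ass}

Both assumptions are in force throughout. Distances in $H$ refer to $\|\cdot\|$. The \emph{tangent cone} $\cC$ is the set of all limits of sequences $(p_k-p_*)/s_k$ with $p_k\in\cF$ and $s_k\downarrow0$.

The risk of a model is $r_{t,\mu}=\E\|\hat p_{t,\mu}-p_*\|^2$. We write $r^*$ for the risk of fitting $n$ draws from $p_*$. Always $r^*\le C/n$, by Lemma~\ref{lem:local}(a).

\begin{defn}
A model $\mu$ is \emph{stable} if there are $c,C>0$ such that
\[
\P\big(\|\hat p_{t,\mu}-p_*\|>s\big)\le Ce^{-cns^2}\qquad\text{for all }n\ge1,\ s\ge0,\ t\le e^{cn}.
\]
It \emph{collapses rapidly} if there are $c,C>0$ such that, for all large $n$, we have $r_{t,\mu}\ge c$ whenever $C\log n\le t\le e^{cn}$.
\end{defn}

\subsection{Examples}

\begin{exm}[Neural networks]
Suppose that the probability of each outcome is computed from finitely many real weights by arithmetic operations, roots, maxima, $\exp$ and $\log$. The closure of the resulting set of distributions is tame, because the real exponential field is o-minimal \cite{wilkie}. This includes transformers with ReLU or SiLU activations, mixtures of experts, and discrete diffusion models. The weights need not be bounded or identifiable.
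\end{exm}

\begin{exm}[Locally Euclidean objectives]
Maximum likelihood corresponds to $D(q,p)=\sqrt{2\,{\rm KL}(q\|p)}$, with $\|x\|^2=\sum_j x(j)^2/p_*(j)$. The Jensen--Shannon divergence, which the original GAN minimizes against an optimal discriminator, gives the same norm up to a constant. Maximum mean discrepancy with a strictly positive definite kernel is itself a Euclidean norm.
\end{exm}

\begin{exm}[Wasserstein training]\label{ex:W}
By \emph{Wasserstein training} we mean that $\Omega=\{0,\dots,d\}\subset\R$ for some $d$, and that $D$ is the $1$-Wasserstein distance. Then $D(q,p)=\|q-p\|$ with
\[
\|x\|=\sum_{j=1}^{d}|x(0)+\dots+x(j-1)| .
\]
Cumulative sums identify $H$ isometrically with $\ell_1^d$. Under total variation on $2d$ points, $H$ also contains an isometric copy of $\ell_1^d$. Our results on Wasserstein training therefore hold for total variation as well.
\end{exm}

\section{Results for locally Euclidean objectives}\label{sec:euclid}

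\subsection{Lineage depth}

Define
\begin{equation}\label{eq:tau}
\tau_{0,\mu}=1\{\mu\notin\cM_{\rm nature}\},\qquad \tau_{t,\mu}=1\{\mu\in\cM_l\}+\sum_\nu P_{\mu\nu}\tau_{t-1,\nu}.
\end{equation}
To interpret this quantity, start from $\mu$ in round $t$ and move backward in time, choosing a teacher according to $P$ at each step. Then $\tau_{t,\mu}$ is the expected number of fits along the way. If $\mu\in\Mnc$, the walk can reach $\cM_u$ from every state it visits, so $\sup_t\tau_{t,\mu}<\infty$.

\subsection{Main results}

Our first theorem extends the reachability criterion to singular models.

\begin{thm}\label{thm:euclid}
Suppose that $D$ is locally Euclidean and that $p_*$ is not an isolated point of $\cF$.
\begin{itemize}
\item[(a)] Every $\mu\in\Mnc$ is stable. Moreover, there are $c>0$ and $\eps_n\to0$ such that, for large $n$,
\[
\frac{r_{t,\mu}}{r^*}\le(1+\eps_n)\,\tau_{t,\mu}^2\qquad\text{for all }t\le e^{cn}.
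\]
\item[(b)] Unless $p_*$ lies in a finite set determined by $\cF$, every $\mu\in\Mc$ satisfies, for some $c>0$,
\[
\liminf_{n\to\infty}\frac{r_{t,\mu}}{r^*}\ge ct\qquad\text{for all }t.
\]
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:euclid}.\end{proof}

The factor $\tau_{t,\mu}^2$ involves neither the architecture nor the size of $\Omega$. For instance, it is at most $1/\alpha^2$ if every learning model takes a share $\alpha$ of its data from nature. The next theorem shows that it cannot be improved on any graph.

\begin{thm}\label{thm:sharp}
Fix a weighted graph, a model $\mu\in\cM_l$ and a round $t$. Under the hypotheses of Theorem~\ref{thm:euclid}, $\limsup_n r_{t,\mu}/r^*\le\tau_{t,\mu}^2$. For each $\eps>0$ there are $\Omega$, $p_*$ and a tame class for which maximum likelihood has $\liminf_n r_{t,\mu}/r^*\ge\tau_{t,\mu}^2-\eps$.
\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

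\begin{rem}
For regular models with independent samples, the covariance recursion of \cite{wzs} gives a ratio of at most $\tau_{t,\mu}$. The square appears because errors made at a singular point need not be centered, so they can add up without cancellation.
\end{rem}

\section{Results for general objectives}\label{sec:general}

Near the truth, fitting a model amounts to taking a nearest point in $\cC$. In a Euclidean norm this operation never lengthens a vector. In another norm it can lengthen it by a factor of up to two. We now determine when such gains can be sustained.

\subsection{Sufficient conditions for stability}

A \emph{component} is a strongly connected component of $\cG$ contained in $\cM_l$, possibly a single model. It is \emph{upstream} of $\mu$ if it contains $\mu$ or has a directed path to $\mu$. Let $P_S$ be the restriction of $P$ to a component $S$.

\begin{thm}\label{thm:safe}
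Let $\mu\in\Mnc$. Suppose that for each component $S$ upstream of $\mu$, at least one of the following holds:
\begin{itemize}
\item[(i)] $D$ is locally Euclidean;
\item[(ii)] the tangent cone $\cC$ is convex;
\item[(iii)] for some $m\ge1$, each model in $S$ has at most $m$ teachers in $S$, and $(2-1/m)\rho(P_S)<1$;
\item[(iv)] $|S|\le2$.
\end{itemize}
Then $\mu$ is stable.
\end{thm}
\begin{proof}See Appendix~\ref{app:safe}.\end{proof}

Condition (ii) explains why the objective plays no role for regular models, whose tangent cone is a linear space.

\subsection{Main results}

Conditions (i), (iii) and (iv) are each sharp. We begin with the objective.

\begin{thm}\label{thm:rigid}
Fix $\Omega$ with $|\Omega|\ge4$, a target $p_*$ and an objective $D$. The following are equivalent:
\begin{itemize}
\item[(a)] $D$ is locally Euclidean.
\item[(b)] For every tame class containing $p_*$ and every weighted graph, all models in $\Mnc$ are stable.
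\end{itemize}
If (a) fails, there are a tame class and a weighted graph in which every learning model has a natural source as a teacher, and every learning model collapses rapidly.
\end{thm}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

Next we find how much real data restores stability.

\begin{thm}\label{thm:threshold}
Let $m\ge1$ and $\alpha_m=(m-1)/(2m-1)$. Consider the weighted graphs in which each learning model takes a share $\alpha$ of its data from nature and has at most $m$ other teachers.
\begin{itemize}
\item[(a)] If $\alpha>\alpha_m$, then on all these graphs every model is stable, for every objective and every tame class.
\item[(b)] If $0<\alpha<\alpha_m$, then for one of these graphs and some tame class, every learning model collapses rapidly under Wasserstein training.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

The critical shares are $0,\frac13,\frac25,\frac37,\dots$, and they increase to $\frac12$. For maximum likelihood the critical share is $0$ for every $m$. Our last theorem gives the graph criterion that takes the place of reachability.

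\begin{thm}\label{thm:topology}
Suppose that every learning model of $\cG$ has a self-loop, and let $\mu\in\cM_l$. The following are equivalent:
\begin{itemize}
\item[(a)] $\mu\in\Mnc$, and every component upstream of $\mu$ has at most two models.
\item[(b)] $\mu$ is stable for all weights on $\cG$ and all choices of $\Omega$, $p_*$, $\cF$ and $D$.
\item[(c)] Under Wasserstein training, $\mu$ is stable for all weights on $\cG$ and all choices of $d$, $p_*$ and $\cF$.
\end{itemize}
If $\mu\in\Mnc$ and (a) fails, then $\mu$ collapses rapidly under Wasserstein training for some weights and some tame class.
\end{thm}
\begin{proof}See Appendix~\ref{app:topology}.\end{proof}

\begin{rem}
Each class that we use to produce rapid collapse has the form $\{(1-a)p_*+aq_j: 0\le a\le1,\ 1\le j\le L\}$. It is a correct model with one spare mixture component, chosen from a finite dictionary. The collapse is also visible in the order of limits used in \cite{wzs}. In the component that causes it, $\liminf_n r_{t,\mu}/r^*$ grows exponentially in $t$ (Lemma~\ref{lem:amp}).
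\end{rem}

\subsection{An example with three models}

Place three models on a cycle. Each takes $65\%$ of its data from itself, $25\%$ from the next model, and $10\%$ from nature. Use Wasserstein training on four points, so that $H\cong\ell_1^3$. Let $\cF$ consist of three short segments leaving $p_*$ in the directions
\[
u_1=(9,6,4),\qquad u_2=(4,9,6),\qquad u_3=(6,4,9).
\]
We have $u_2=1.5\,u_1-(9.5,0,0)$. Since $9<6+4$, the multiple of $u_1$ nearest to $u_2$ is $1.5\,u_1$, which is longer than $u_2$.

Suppose that each model $i$ has error $au_i$, with $a>0$ small. The training distribution of model~1 then has error $av$, where $v=0.65u_1+0.25u_2=(6.85,6.15,4.1)$. Now $\|v-u_1\|=2.4$, while the rays through $u_2$ and $u_3$ are at distances greater than $4.1$ and $7.7$ from $v$. So model~1 stays on its own segment. Ignoring sampling noise, its new error is
\[
(0.65+1.5\times0.25)\,au_1=1.025\,au_1 .
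\]
The other two models behave in the same way by symmetry. Real data scale the inherited errors by $0.9$, and refitting more than undoes this. Lemma~\ref{lem:amp} shows that sampling noise starts the process with probability bounded away from zero, so all three models collapse rapidly. With the same class and graph, maximum likelihood is stable.

\appendix

\section{Proofs of the main results}\label{app:main}

Write $x_{t,\mu}=\hat p_{t,\mu}-p_*$ and $x_{-1,\mu}=0$. If $\mu$ is fitted in round $t$, its empirical distribution is $p_*+y_{t,\mu}$, where
\begin{equation}\label{eq:y}
y_{t,\mu}=\sum_\nu P_{\mu\nu}x_{t-1,\nu}+\xi_{t,\mu}
\end{equation}
and $\xi_{t,\mu}$ is the centered sampling noise. Otherwise we set $\xi_{t,\mu}=0$. For a component $S$, let
\[
\zeta_t=\sum_{\mu\in S}\|\xi_{t,\mu}\|+\sum_{\nu\notin S,\ \nu\text{ teaches a model in }S}\|x_{t-1,\nu}\| .
\]

Call a family of random vectors \emph{sub-Gaussian} if their norms have tails at most $Ce^{-cns^2}$, with common constants. By the triangle inequality for the $\psi_2$ norm, this property is preserved by linear combinations whose coefficients have bounded absolute sum. We use two standard facts about multinomial sampling. Let $G$ be the nondegenerate centered Gaussian vector on $H$ with covariance $\diag(p_*)-p_*p_*^\top$.
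\begin{itemize}
\item[(N1)] Given the past, $\xi_{t,\mu}$ is sub-Gaussian, by Hoeffding's inequality.
\item[(N2)] Let $f$ be continuous with at most quadratic growth. Then $\E[f(\sqrt n\,\xi_{t,\mu})\mid\text{past}]$ is uniformly bounded. It tends to $\E f(G)$ as $n\to\infty$ and the sampling distribution tends to $p_*$, by (N1) and the Lindeberg theorem.
\end{itemize}
The following lemma describes a single fit.

\begin{lem}\label{lem:local}
Let $p_*+x$ be any minimizer of $D(p_*+y,\cdot)$ over $\cF$. Asymptotic notation refers to $y\to0$.
\begin{itemize}
\item[(a)] $\|x\|\le C\|y\|$ for all $y$, and $\|y-x\|\le(1+o(1))\dist(y,\cF-p_*)$. Both bounds are uniform in $\cF$.
\item[(b)] $\cC$ is a closed cone, and $\dist(y,\cF-p_*)=\dist(y,\cC)+o(\|y\|)$.
\item[(c)] Suppose the norm is Euclidean, and put $\sigma(y)=\sup\{\langle u,y\rangle:u\in\cC,\ \|u\|\le1\}$. Then $\|x\|=\sigma(y)+o(\|y\|)$. If $\cC+\R e=\cC$, then also $\langle e,x\rangle=\langle e,y\rangle+o(\|y\|)$.
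\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

By (a), (N1) and induction, $x_{t,\mu}$ and $y_{t,\mu}$ are sub-Gaussian for each fixed $t$. In particular, all models in $\cM_u$ are stable. The remainders in (c) are also at most $C\|y\|$ for all $y$. Hence their $L^2$ norms are $o(n^{-1/2})$, uniformly over any sub-Gaussian family of vectors $y$.

\subsection{Proof of Theorem \ref{thm:euclid}}\label{app:euclid}

Since $p_*$ is not isolated, $\cC\ne\{0\}$. Lemma~\ref{lem:local}(c) and (N2) give
\begin{equation}\label{eq:clean}
nr^*\to\E\sigma(G)^2>0 .
\end{equation}

\paragraph{Proof of (a).}
All models in $\Mnc$ are stable by Theorem~\ref{thm:safe}(i), whose proof does not use the present theorem. Their teachers lie in $\Mnc\cup\cM_u$. So the vectors $y_{t,\mu}$ with $\mu\in\Mnc$ and $t\le e^{cn}$ form a sub-Gaussian family. The function $\sigma$ is subadditive and satisfies $\sigma(v)\le\|v\|$. By \eqref{eq:y} and Lemma~\ref{lem:local}(c),
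\[
\|x_{t,\mu}\|\le\sum_\nu P_{\mu\nu}\|x_{t-1,\nu}\|+\sigma(\xi_{t,\mu})+o(\|y_{t,\mu}\|).
\]
By stability and (N2), $n\E\sigma(\xi_{t,\mu})^2\to\E\sigma(G)^2$ uniformly in $t\le e^{cn}$. Taking $L^2$ norms and using \eqref{eq:clean}, we obtain
\[
\sqrt{r_{t,\mu}/r^*}\le\sum_\nu P_{\mu\nu}\sqrt{r_{t-1,\nu}/r^*}+1+o(1),
\]
uniformly in $1\le t\le e^{cn}$. In round $0$, and for models in $\cM_u$, we have $\sqrt{r_{t,\mu}/r^*}=\tau_{t,\mu}$. Induction using \eqref{eq:tau} now gives $\sqrt{r_{t,\mu}/r^*}\le(1+o(1))\tau_{t,\mu}$.

\paragraph{Proof of (b).}
We need a direction in which the class is flat.

\begin{lem}\label{lem:line}
For all but finitely many points of a tame class $\cF$, the tangent cone $\cC$ at that point satisfies $\cC+\R e=\cC$ for some $e\ne0$.
\end{lem}
\begin{proof}See Appendix~\ref{app:line}.\end{proof}

Take such an $e$ with $\|e\|=1$, and fix $t$. Iterating Lemma~\ref{lem:local}(c) gives, in $L^2$,
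\[
\langle e,x_{t,\mu}\rangle=\sum_{k=0}^t\sum_\nu(P^k)_{\mu\nu}\langle e,\xi_{t-k,\nu}\rangle+o(n^{-1/2}).
\]
The terms of this sum are uncorrelated. By (N2),
\[
\liminf_n\, nr_{t,\mu}\ge\E\langle e,G\rangle^2\sum_{k=0}^t\sum_{\nu\in\cM_l}(P^k)_{\mu\nu}^2 .
\]
The term with $k=0$ equals $1$. Every teacher of a model in $\cM_l^\infty$ lies in $\cM_l^\infty$. Hence, for $\mu\in\Mc$, the sum $\sum_{\nu\in\cM_l^\infty}(P^k)_{\mu\nu}$ is nondecreasing in $k$ and eventually positive. By the Cauchy--Schwarz inequality, the double sum is at least $ct$. Together with \eqref{eq:clean}, this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Up to a fixed round, all errors are sub-Gaussian. So the proof of Theorem~\ref{thm:euclid}(a) applies to every learning model and gives the upper bound.

For the lower bound, let $p_*$ be uniform on $d+2$ points. In the local norm of maximum likelihood, $H$ is isometric to $\R\times\R^d$, and $G=(G_0,G')$ is a standard Gaussian vector. Put $\varphi=d^{-1/4}$ and
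\[
\cC=\{(s,w):\|w\|\le s\tan\varphi\},\qquad\cF=(p_*+\cC)\cap\Delta .
\]
This class is semialgebraic, hence tame, and its tangent cone is $\cC$. Also
\begin{equation}\label{eq:sigma}
s\cos\varphi+\|w\|\sin\varphi\le\sigma(s,w)\le|s|+\|w\|\sin\varphi .
\end{equation}
Since $\cC$ is convex, its nearest-point map $\Pi$ is single-valued and continuous, and Lemma~\ref{lem:local}(a,b) gives $x=\Pi y+o(\|y\|)$. By (N2) and induction, the vectors $\sqrt n\,x_{t,\mu}$ converge jointly in law to vectors $X_{t,\mu}\in\cC$. Whenever $\mu$ is fitted in round $t$,
\[
X_{t,\mu}=\Pi\Big(\sum_\nu P_{\mu\nu}X_{t-1,\nu}+G_{t,\mu}\Big),
\]
where the $G_{t,\mu}$ are independent copies of $G$.

We have $\|\Pi v\|=\sigma(v)$. The first coordinate of any $X\in\cC$ is at least $\|X\|\cos\varphi$. By symmetry and convexity, $\E\|w+G'\|\ge\E\|G'\|$ for every $w$. Thus \eqref{eq:sigma} yields
\[
\E\|X_{t,\mu}\|\ge\cos^2\varphi\sum_\nu P_{\mu\nu}\E\|X_{t-1,\nu}\|+\sin\varphi\,\E\|G'\| .
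\]
By induction, $\E\|X_{t,\mu}\|\ge\tau_{t,\mu}\cos^{2t}\varphi\,\sin\varphi\,\E\|G'\|$. The upper bound in \eqref{eq:sigma} gives $(\E\sigma(G)^2)^{1/2}\le1+\sqrt d\sin\varphi$. By Fatou's lemma and \eqref{eq:clean},
\[
\liminf_n\sqrt{r_{t,\mu}/r^*}\ge\tau_{t,\mu}\cos^{2t}\varphi\cdot\frac{\sin\varphi\,\E\|G'\|}{1+\sqrt d\sin\varphi}.
\]
As $d\to\infty$, we have $\varphi\to0$, $\sqrt d\sin\varphi\to\infty$ and $\E\|G'\|\sim\sqrt d$. The right side therefore tends to $\tau_{t,\mu}$. \qed

\subsection{Proof of Theorem \ref{thm:safe}}\label{app:safe}

We treat the upstream components in topological order. Fix one of them, $S$, and assume that its outside teachers are stable. It has an outside teacher, since otherwise $S\subseteq\cM_l^\infty$. Hence $\rho:=\rho(P_S)<1$. By the Perron--Frobenius theorem, there is a positive vector $h$ with $P_Sh=\rho h$. Put
\[
V_t=\max_{\mu\in S}\frac{\|x_{t,\mu}\|}{h_\mu},\qquad \bar x_\mu=\sum_{\nu\in S}P_{\mu\nu}x_{t-1,\nu}.
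\]
Then $\|y_{t,\mu}-\bar x_\mu\|\le\zeta_t$ and $\sum_{\nu\in S}P_{\mu\nu}\|x_{t-1,\nu}\|\le\rho h_\mu V_{t-1}$.

Let $R_t$ stand for any quantity bounded by $C\zeta_t+o(V_{t-1}+\zeta_t)$ as $V_{t-1}+\zeta_t\to0$. Lemma~\ref{lem:local}(a,b) gives, for $\mu,\nu\in S$,
\begin{equation}\label{eq:res}
\|x_{t,\mu}-\bar x_\mu\|\le\dist(\bar x_\mu,\cC)+R_t,\qquad\dist(x_{t-1,\nu},\cC)\le R_t .
\end{equation}

\paragraph{Cases (i) and (ii).}
In case (i), Lemma~\ref{lem:local}(c) gives $\|x_{t,\mu}\|\le\|\bar x_\mu\|+R_t$. In case (ii), the same bound follows from \eqref{eq:res}, because a convex cone is closed under nonnegative combinations. In both cases $V_t\le\rho V_{t-1}+R_t$.

\paragraph{Case (iii).}
Each term $P_{\mu\nu}x_{t-1,\nu}$ of $\bar x_\mu$ is within $R_t$ of $\cC$. Comparing $\bar x_\mu$ with its longest term gives
\[
\dist(\bar x_\mu,\cC)\le(1-1/m)\sum_{\nu\in S}P_{\mu\nu}\|x_{t-1,\nu}\|+R_t .
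\]
Hence $V_t\le(2-1/m)\rho V_{t-1}+R_t$.

\paragraph{Case (iv).}
If $|S|=1$, case (iii) applies with $m=1$. Otherwise let $S=\{1,2\}$, $w_{t,i}=x_{t,i}/h_i$ and $\delta_t=\|w_{t,1}-w_{t,2}\|$. Since $P_Sh=\rho h$, there are $a_1,a_2\in[0,1]$ with
\[
\bar x_i/h_i=\rho\big(a_iw_{t-1,1}+(1-a_i)w_{t-1,2}\big).
\]
This point is within $\rho\min(a_i,1-a_i)\delta_{t-1}$ of $\rho w_{t-1,1}$ or of $\rho w_{t-1,2}$, and both of those are within $R_t$ of $\cC$. Moreover,
\[
|a_1-a_2|+\min(a_1,1-a_1)+\min(a_2,1-a_2)\le1 .
\]
Indeed, if $a_1\ge a_2$, the left side is at most $(a_1-a_2)+(1-a_1)+a_2$, and the other case is symmetric. So \eqref{eq:res} gives
\[
\delta_t\le\rho\delta_{t-1}+R_t,\qquad V_t\le\rho V_{t-1}+\tfrac12\delta_{t-1}+R_t .
\]
The quantity $V_t'=V_t+\delta_t/(1-\rho)$ is comparable to $V_t$ and satisfies $V'_t\le\frac{1+\rho}2V'_{t-1}+R_t$. In this case we use it in place of $V_t$.

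\paragraph{From contraction to stability.}
In every case there are $\theta<1$, $B\ge1$ and $\eps_0>0$ such that
\[
V_t\le\theta V_{t-1}+B\zeta_t\qquad\text{whenever }V_{t-1},\zeta_t\le\eps_0 .
\]
Recall that $V_{-1}=0$. Suppose that $\zeta_s\le(1-\theta)\eps_0/B$ for all $s\le t$. Then induction gives $V_t\le B\sum_{s\le t}\theta^{t-s}\zeta_s\le\eps_0$. The variables $\zeta_s$ with $s\le e^{cn}$ are sub-Gaussian, and hence so is this sum.

The supposition fails with probability at most $(t+1)Ce^{-cn}$. For a smaller constant $c'$, this is at most $Ce^{-c'n}$ when $t\le e^{c'n}$. Since $V_t$ is bounded, this term can be absorbed into a tail bound of the form $Ce^{-cns^2}$. Thus all models in $S$ are stable. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

Theorem~\ref{thm:safe} shows that (a) implies (b). For the converse we use two lemmas. The first reduces rapid collapse to a finite geometric configuration, and it underlies all our negative results.

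\begin{lem}\label{lem:amp}
Let $S$ be a component for which $W=P_S$ is primitive and whose outside teachers are stable for every tame class. Suppose there are nonzero vectors $(u_\mu)_{\mu\in S}$ in $H$ and constants $z>1$, $\kappa>0$ with the following properties. Here $v_\mu(a)=\sum_{\nu\in S}W_{\mu\nu}a_\nu u_\nu$.
\begin{itemize}
\item[(A1)] For all $\mu\in S$ and $a\in(0,\infty)^S$, every minimizer $b\in\R$ of $\|v_\mu(a)-bu_\mu\|$ equals $z\sum_\nu Q_{\mu\nu}a_\nu$ for some probability vector $Q_{\mu\cdot}\ge\kappa W_{\mu\cdot}$.
\item[(A2)] For all distinct $\mu,\nu\in S$, we have $\|v_\mu(\mathbf1)-u_\mu\|<\dist(v_\mu(\mathbf1),\R_+u_\nu)$.
\end{itemize}
Let $\cF=\{p_*+au_\mu:\mu\in S,\ 0\le a\le\ell\}$, with $\ell>0$ sufficiently small. Then there are $c>0$ and $z_1>1$ such that for all large $n$, with probability at least $c$,
\[
\|x_{t,\mu}\|\ge c\min\{z_1^t/\sqrt n,\,1\}\qquad\text{for all }\mu\in S,\ t\le e^{cn}.
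\]
In particular, all models in $S$ collapse rapidly.
\end{lem}
\begin{proof}See Appendix~\ref{app:ampproof}.\end{proof}

\begin{lem}\label{lem:cycle}
Let $H$ be a non-Euclidean normed space of finite dimension at least three. There are $L\ge2$, $\gamma>1$ and nonzero vectors $(u_i)_{i\in\mathbb Z/L\mathbb Z}$ on distinct rays such that, for each $i$, the unique point of $\R u_i$ nearest to $u_{i-1}$ is $\gamma u_i$.
\end{lem}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

Suppose that (a) fails. Since $\dim H=|\Omega|-1\ge3$, Lemma~\ref{lem:cycle} applies. Choose $\beta\in(1/\gamma,1)$ and arrange $L$ models in a ring. Model $i$ puts weight $1-\eps$ on itself, $\eps\beta$ on model $i-1$, and $\eps(1-\beta)$ on nature.

The nearest-point map onto a line is homogeneous and commutes with translations along that line. So the unique minimizer in (A1) is
\[
b=(1-\eps)a_i+\eps\beta\gamma\,a_{i-1}.
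\]
Thus (A1) holds with $z=1-\eps+\eps\beta\gamma>1$ and $\kappa=1/z$. As $\eps\to0$ we have $v_i(\mathbf1)\to u_i$, and $u_i$ lies on none of the other rays. Hence (A2) holds for small $\eps$. The self-loops make $W$ primitive, and Lemma~\ref{lem:amp} shows that all $L$ models collapse rapidly. They belong to $\Mnc$, so (b) fails. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

In part (a), every component has $\rho(P_S)\le1-\alpha<m/(2m-1)$, so Theorem~\ref{thm:safe}(iii) applies. For part (b) we have $m\ge2$. By Example~\ref{ex:W} we may work in $\ell_1(S)$, where the next lemma supplies (A1).

\begin{lem}\label{lem:l1}
Let $B$ be an irreducible substochastic matrix on $S$, let $\theta\in(0,1)$, and let $\Lambda$ be a positive diagonal matrix. Let $u_\mu\in\ell_1(S)$ be row $\mu$ of $(I-\theta B)^{-1}\Lambda$. Suppose that $u_\mu(\mu)<\frac12\|u_\mu\|$ for all $\mu$. Then for $s\ge0$ and $\beta>0$, the matrix $W=sI+\beta B$ satisfies (A1) with $z=s+\beta/\theta$.
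\end{lem}
\begin{proof}See Appendix~\ref{app:l1}.\end{proof}

Put $\lambda=1-\alpha$. The condition $\alpha<\alpha_m$ says that $1-\lambda<\lambda(1-1/m)$, and it implies $\lambda>1/2$. Choose $\theta\in(1/2,\lambda)$ so close to $\lambda$ that $z=\lambda/\theta>1$ satisfies
\begin{equation}\label{eq:margin}
(z-1)+z(1-\theta)<\lambda(1-1/m).
\end{equation}

\paragraph{The graph.}
Let $k$ be a large integer. We use a Cayley graph of large girth, as in \cite{margulis}. The integer matrices $X=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Y=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. Hence so do the matrices $g_i=X^iYX^{-i}$ for $1\le i\le m$. For a large prime $p$, no nonempty reduced word of length at most $4k$ in the $g_i^{\pm1}$ equals the identity in $S={\rm SL}_2(\mathbb F_p)$.

Set $B_{\mu,\mu g_i}=1/m$ for all $\mu\in S$ and all $i$. The elements $g_1,g_2$ are transvections with different fixed lines, so they generate $S$, and $B$ is irreducible. A period larger than one would give a nontrivial cyclic quotient of the perfect group $S$. So $B$ is primitive. Take $W=\lambda B$, and give the remaining weight $\alpha$ to nature.

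\paragraph{Verifying (A1).}
Define $u_\mu$ as in Lemma~\ref{lem:l1}, with $\Lambda=(1-\theta)I$. Then $u_\mu$ is the law of $\mu a$, where $a$ is a uniformly random word in $g_1,\dots,g_m$ whose length is $j\ge0$ with probability $(1-\theta)\theta^j$. Hence $\|u_\mu\|=1$, and $u_\mu(\mu)\le1-\theta+\theta^k<1/2$ for large $k$. Lemma~\ref{lem:l1} gives (A1).

\paragraph{Verifying (A2).}
Let $e_\mu$ be the coordinate vector at $\mu$. Then $v_\mu(\mathbf1)=\lambda v$, where
\[
v=\sum_\nu B_{\mu\nu}u_\nu=\big(u_\mu-(1-\theta)e_\mu\big)/\theta .
\]
So $\|v_\mu(\mathbf1)-u_\mu\|\le(z-1)+z(1-\theta)$. In view of \eqref{eq:margin}, and since $k$ is large, it suffices to show that
\begin{equation}\label{eq:far}
\|v-su_\nu\|\ge1-1/m-4\theta^k\qquad\text{for all }\nu\ne\mu,\ s\ge0 .
\end{equation}
This is clear for $s>2$, so assume $s\le2$. The vector $v$ is the law of $\mu b$, where $b$ is the same random word conditioned to be nonempty. Let $\tilde u$ and $\tilde v$ be the parts of $u_\nu$ and $v$ that come from words of length at most $k$. Each omits mass at most $\theta^k$. Distinct words of length at most $k$ represent distinct elements of $S$.

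Suppose that $\nu a=\mu b$ lies in the supports of both $\tilde u$ and $\tilde v$. Cancel the longest common suffix of $a$ and $b$, leaving $a_0$ and $b_0$. Then $b_0a_0^{-1}$ is a reduced word of length at most $2k$ that represents $\mu^{-1}\nu$. There is at most one such word, so $(a_0,b_0)$ is the same for all common points.
\begin{itemize}
\item If $a_0$ is nonempty, it fixes the first letter of $a$. The common points then carry at most a fraction $1/m\le1/2$ of the mass of $\tilde u$. Hence $\|\tilde v-s\tilde u\|\ge\|\tilde v\|$.
\item If $a_0$ is empty, then $b_0$ is nonempty because $\nu\ne\mu$, and it fixes the first letter of $b$. The common points carry at most a fraction $1/m$ of the mass of $\tilde v$. Hence $\|\tilde v-s\tilde u\|\ge(1-1/m)\|\tilde v\|$.
\end{itemize}
The last bound also holds if the supports are disjoint. We have $\|\tilde v\|=1-\theta^k$, and undoing the truncation costs at most $3\theta^k$. This proves \eqref{eq:far}, and Lemma~\ref{lem:amp} gives (b). \qed

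\subsection{Proof of Theorem \ref{thm:topology}}\label{app:topology}

Theorem~\ref{thm:safe}(iv) shows that (a) implies (b), and (b) contains (c). Suppose now that (a) fails.

If $\mu\in\Mc$, take $\cF=\Delta$. Wasserstein training then returns the empirical distribution, as maximum likelihood does. Since $\cC=H$, the proof of Theorem~\ref{thm:euclid}(b) applies and shows that $\mu$ is not stable.

It remains to treat $\mu\in\Mnc$ with an upstream component $S$ of size at least three. We choose the weights in three steps.

\paragraph{Models upstream of $S$.}
Consider the learning models outside $S$ that have a path to $S$. Each can be reached from $\cM_u$. Let each put weight at least $1-\eta$ on a teacher that is strictly closer to $\cM_u$. As $\eta\to0$, the restriction of $P$ to these models tends to a nilpotent matrix. For small $\eta$ its spectral radius is at most $1/2$. By Theorem~\ref{thm:safe}(iii), these models are stable for every tame class.

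\paragraph{Models in $S$.}
Let $B_0$ be a stochastic matrix supported exactly on the teacher relations inside $S$, and let $\pi$ be its stationary distribution. For $\theta\in(0,1)$, form $B$ by multiplying by $\theta$ each row of $B_0$ whose model has an outside teacher. Put $W=(1-\eps)I+\eps B$, which is allowed because of the self-loops. In each modified row, divide the remaining weight $\eps(1-\theta)$ equally among the outside teachers.

Let $g$ be row $\nu$ of $(I-\theta B)^{-1}$. Then $g(I-\theta B)=e_\nu$ and $\|g\|\ge1/(1-\theta^2)$. As $\theta\uparrow1$, every limit point of $g/\|g\|$ is therefore stationary for $B_0$, so $g/\|g\|\to\pi$. With $\Lambda=\diag(\pi)^{-1}$, the vectors of Lemma~\ref{lem:l1} satisfy
\[
u_\nu(\nu)/\|u_\nu\|\to1/|S|\le1/3 .
\]
Fix $\theta$ close to $1$. Then (A1) holds with $z=1-\eps+\eps/\theta>1$. The $u_\nu$ are linearly independent, and $v_\nu(\mathbf1)\to u_\nu$ as $\eps\to0$. So (A2) holds for small $\eps$. The matrix $W$ is primitive, and Lemma~\ref{lem:amp} provides a class for which all of $S$ collapses rapidly. The weights not yet chosen have no effect on $S$.

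\paragraph{Models downstream of $S$.}
If $\mu\notin S$, take a shortest path $\nu_0\to\dots\to\nu_j=\mu$ with $\nu_0\in S$. None of $\nu_1,\dots,\nu_j$ has a path to $S$. Let $\nu_i$ put weight at least $1-\eta'$ on $\nu_{i-1}$, and choose all remaining weights arbitrarily. The distribution of $\nu_{i-1}$ is a candidate in the fit of $\nu_i$, so
\[
\|x_{t,\nu_i}-x_{t-1,\nu_{i-1}}\|\le2\|y_{t,\nu_i}-x_{t-1,\nu_{i-1}}\|\le2\eta'\operatorname{diam}\Delta+2\|\xi_{t,\nu_i}\| .
\]
Therefore $\sqrt{r_{t,\mu}}\ge\sqrt{r_{t-j,\nu_0}}-2j\eta'\operatorname{diam}\Delta-C/\sqrt n$. For small $\eta'$, the model $\mu$ collapses rapidly. \qed

\section{Technical lemmas for tame model classes}\label{app:tame}

We use three facts about o-minimal structures \cite{vdd}. Sets described by first-order formulas in definable sets are definable. A bounded definable function on $(0,1)$ has a limit at $0$. An infinite definable set contains a $C^1$ arc with nonvanishing derivative.

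\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

\paragraph{Proof of (a).}
As $y\to0$, we have $D(p_*+y,p_*+x)\le D(p_*+y,p_*)\to0$. Lower semicontinuity and compactness of $\Delta$ force $x\to0$, uniformly in $\cF$. A point $x'$ of $\cF-p_*$ nearest to $y$ satisfies $\|x'\|\le2\|y\|$, so it also tends to $0$. Apply Assumption~\ref{ass:D} to both sides of $D(p_*+y,p_*+x)\le D(p_*+y,p_*+x')$. This gives the second bound. It implies $\|x\|\le3\|y\|$ for small $y$, and the first bound follows because $\Delta$ is bounded.

\paragraph{Proof of (b).}
Let $\dist_2$ be the standard Euclidean distance. For $p\in\cF$, $s>0$ and $v\in H$, put
\[
g_{p,s}(v)=s^{-1}\dist_2(p+sv,\cF).
\]
As a function of $s$, this is bounded and definable, so it has a limit $g_p(v)$ as $s\downarrow0$. Each $g_{p,s}$ is $1$-Lipschitz, so the convergence is locally uniform in $v$.

The zero set of $g_p$ is the tangent cone at $p$, which is therefore a closed cone. Because the full limit exists, every point of $\cC$ is a limit of points of $(\cF-p_*)/s$ along \emph{every} sequence $s\downarrow0$. Conversely, every cluster point of such sets lies in $\cC$. It follows that $\dist(v,(\cF-p_*)/s)\to\dist(v,\cC)$ in any norm. By equicontinuity, this is uniform over unit vectors $v$. Taking $s=\|y\|$ and $v=y/\|y\|$ proves (b).

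\paragraph{Proof of (c).}
By (a) and compactness, it suffices to consider sequences $y\to0$ along which $(y,x)/\|y\|$ converges to some $(v,w)$. By (a) and (b), $w$ is a point of $\cC$ nearest to $v$. It is then the nearest point on its own ray, so $\langle v-w,w\rangle=0$. Minimizing ray by ray gives $\dist(v,\cC)^2=\|v\|^2-\sigma(v)^2$. Hence $\|w\|=\sigma(v)$. If $\cC+\R e=\cC$, then $w$ is also the nearest point on the line $w+\R e$, so $\langle e,v-w\rangle=0$. \qed

\subsection{Proof of Lemma \ref{lem:line}}\label{app:line}

We use a density-point argument familiar from the theory of tangent measures \cite{preiss}. The set of exceptional points is definable. If it is infinite, it contains a $C^1$ arc $p:(0,1)\to\cF$ with $p'\ne0$.

Regard $g_{p(a),s}$ as an element of the separable metric space of continuous functions on $H$, with locally uniform convergence. It is continuous in $(a,s)$ for $s>0$. By the theorems of Egorov and Lusin, there is a compact set $J\subset(0,1)$ of positive measure with two properties: $g_{p(a),s}\to g_{p(a)}$ uniformly in $a\in J$, and $a\mapsto g_{p(a)}$ is continuous on $J$.

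Let $a\in J$ be a density point of $J$, and let $b\in\R$. There are $a_s\in J$ with $a_s=a+sb+o(s)$. Then $p(a_s)=p(a)+sbp'(a)+o(s)$, so
\[
g_{p(a),s}\big(v+bp'(a)\big)=g_{p(a_s),s}(v)+o(1)\to g_{p(a)}(v).
\]
Thus $g_{p(a)}$, and with it its zero set, is invariant under translation by $\R p'(a)$. This contradicts the fact that $p(a)$ is exceptional. \qed

\section{Technical lemmas for non-Euclidean objectives}\label{app:amp}

\subsection{Proof of Lemma \ref{lem:amp}}\label{app:ampproof}

The class $\cF$ is semialgebraic. It lies in $\Delta$ for small $\ell$, because $p_*$ has full support. By (A2) and continuity, we can fix $\delta\in(0,1/4)$ such that $z_1:=z(1-2\delta)>1$ and
\begin{equation}\label{eq:own}
\|v_\mu(a)-u_\mu\|<\dist(v_\mu(a),\R_+u_\nu)\qquad\text{for all }\nu\ne\mu,\ a\in[1-2\delta,1]^S .
\end{equation}

\paragraph{Step 1: one round.}
We claim that for every $\omega>0$ there is $\eta>0$ with the following property. Suppose that $\ell\le\eta$ and $x_{t-1,\nu}=a_\nu u_\nu$ for all $\nu\in S$. Put $A=\max_\nu a_\nu$, and suppose that
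\[
0<A\le\ell,\qquad\min_\nu a_\nu\ge(1-2\delta)A,\qquad\zeta_t\le\eta A .
\]
Then $x_{t,\mu}=a'_\mu u_\mu$ for all $\mu\in S$, where $a'_\mu\in[0,\ell]$ and, for some stochastic matrix $Q\ge\kappa W$,
\begin{equation}\label{eq:step}
\big|a'_\mu-\min\{z(Qa)_\mu,\ell\}\big|\le\omega A .
\end{equation}

If the claim is false, it fails for a fixed $\mu$ along a sequence with $\eta\to0$. Pass to a subsequence on which $a/A\to\bar a$, $\ell/A\to\bar\ell\in[1,\infty]$ and $x_{t,\mu}/A\to w$. We have $y_{t,\mu}\to0$ and $y_{t,\mu}/A\to v_\mu(\bar a)$. By Lemma~\ref{lem:local}(a), $w$ is a nearest point to $v_\mu(\bar a)$ in the set $\bigcup_\nu[0,\bar\ell]u_\nu$.

This set contains $u_\mu$. By \eqref{eq:own}, $w$ lies on no ray $\R_+u_\nu$ with $\nu\ne\mu$. Hence eventually $x_{t,\mu}=a'_\mu u_\mu$, and $a'_\mu/A$ tends to a minimizer of the convex function $b\mapsto\|v_\mu(\bar a)-bu_\mu\|$ on $[0,\bar\ell]$. By (A1), all minimizers of this function on $\R$ are positive. So the limit equals $\min\{b,\bar\ell\}$ for one such minimizer $b$. The row $Q_{\mu\cdot}$ that (A1) attaches to $b$ then satisfies \eqref{eq:step} eventually, a contradiction.

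\paragraph{Step 2: iteration.}
For a positive vector $a$, put $\osc(a)=\max a/\min a-1$. Multiplication by a stochastic matrix does not increase $\osc$. Since $W$ is primitive, there are $M$ and $\kappa'\in(0,1)$ such that any product of $M$ stochastic matrices $Q\ge\kappa W$ has all entries at least $\kappa'$. Such a product multiplies $\osc$ by at most $1-\kappa'$.

Write $a^t$ for the vector of amplitudes in round $t$, and $A_t=\max a^t$. Assume that $x_{0,\mu}=a^0_\mu u_\mu$ with $a^0\in(0,\ell]^S$ and $\osc(a^0)\le\delta/2$. Assume also that $\zeta_t\le\eta A_{t-1}$ in each round considered. As long as $zA_{t-1}\le\ell$, the minimum in \eqref{eq:step} is $z(Qa)_\mu$. Over $j\le M$ such rounds,
\[
a^{t+j}=z^jQ_j\cdots Q_1a^t+O(\omega A_t),
\]
with a constant depending only on $z$ and $M$. So, for $\osc(a^t)\le1$ and small $\omega$,
\[
\osc(a^{t+j})\le\osc(a^t)+C_1\omega,\qquad\osc(a^{t+M})\le(1-\kappa')\osc(a^t)+C_1\omega .
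\]
Choose a small $\omega\le\delta$ with $C_1\omega\le\kappa'\delta/2$. Let $\eta$ be given by Step~1, and fix $\ell\le\eta$. By induction, $\osc(a^t)$ is at most $\delta/2$ at multiples of $M$, and at most $\delta$ in between. In particular $\min a^t\ge(1-\delta)A_t$, so Step~1 continues to apply. Moreover,
\[
A_t\ge\big(z(1-\delta)-\omega\big)A_{t-1}\ge z_1A_{t-1}.
\]

In the first round with $zA_{t-1}>\ell$, inequality \eqref{eq:step} gives $a^t\in[(1-2\delta)\ell,\ell]^S$. From any state in this box we have $z(Qa)_\mu\ge\ell$, so the next state is again in the box. Hence, in all rounds considered,
\begin{equation}\label{eq:growth}
A_t\ge\min\{z_1^tA_0,\ell/2\},\qquad\min a^t\ge A_t/2 .
\end{equation}

\paragraph{Step 3: probability.}
For a constant $R$ and a small $\eps>0$, let $E_0$ be the event that $\|\sqrt n\,\xi_{0,\mu}-2Ru_\mu\|\le\eps R$ for all $\mu\in S$. By independence and the central limit theorem, $\liminf_n\P(E_0)>0$. On $E_0$, Lemma~\ref{lem:local}(a) gives $\|\sqrt n\,x_{0,\mu}-2Ru_\mu\|\le3\eps R$ for large $n$. By (A2), $u_\mu$ lies on none of the other rays. For small $\eps$ we therefore have $x_{0,\mu}=a^0_\mu u_\mu$, with $\osc(a^0)\le\delta/2$ and $A_0\ge R/\sqrt n$.

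By Step~2 and induction, \eqref{eq:growth} holds up to round $T$ on $E_0$, provided that
\[
\zeta_t\le\eta\min\{z_1^{t-1}R/\sqrt n,\ \ell/2\}\qquad\text{for }1\le t\le T .
\]
There is no path from $S$ to an outside teacher, so the errors of these teachers are independent of $E_0$. By their stability and (N1), the $\zeta_t$ with $1\le t\le e^{cn}$ are sub-Gaussian given $E_0$, with constants independent of $R$. Given $E_0$, the proviso thus fails with probability at most
\[
C\sum_{t\ge1}\exp\big(-c\eta^2R^2z_1^{2(t-1)}\big)+CT\exp(-c\eta^2\ell^2n/4).
\]
This is less than $1/2$ if $R$ is large, $T=e^{c'n}$ with $c'$ small, and $n$ is large. The lemma follows from \eqref{eq:growth}. \qed

\subsection{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}

We use two classical theorems.
\begin{itemize}
\item \emph{Ewald--Larman--Rogers} \cite{elr}. The directions of the line segments contained in the boundary of a convex body form a null set in the sphere.
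\item \emph{Blaschke} (see \cite{james,amir}). A real normed space of finite dimension at least three is Euclidean if every line through the origin is the kernel of a linear projection of norm one.
\end{itemize}
Let $U$ be the set of $u\ne0$ such that the unit sphere of $H$ contains no segment parallel to $u$. Its complement is a null set. For $u\in U$, every $x$ has a unique nearest point $\Pi_ux$ on $\R u$. The map $\Pi_u$ is continuous and satisfies $\Pi_u(sx+bu)=s\Pi_ux+bu$ for all real $s,b$. Comparing $\Pi_ux$ with the candidates $0$ and $u$ gives
\begin{equation}\label{eq:proj}
\|\Pi_ux\|\le2\|x\|,\qquad\|\Pi_ux-u\|\le2\|x-u\| .
\end{equation}
A \emph{chain} is a sequence $x_0,\dots,x_k$ in $U$, with $k\ge0$, such that $x_i=\Pi_{x_i}x_{i-1}$ for each $i\ge1$. Its \emph{gain} is $\|x_k\|/\|x_0\|$.

\paragraph{Step 1: gains are unbounded.}
Suppose they are bounded. For $x\in U$, let $N(x)$ be the supremum of $\|x_k\|$ over all chains that start at $x$, and put $N(0)=0$. Then, for $x,u\in U$,
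\[
N(sx)=|s|N(x),\qquad\|x\|\le N(x)\le C\|x\|,\qquad N(\Pi_ux)\le N(x).
\]
For unit vectors $x,u\in U$, the second bound in \eqref{eq:proj} gives $N(x)\ge(1-2\|x-u\|)N(u)$. So $N$ is Lipschitz on a dense subset of the unit sphere, and it extends to a homogeneous Lipschitz function on $H$. By continuity, $N(\Pi_ux)\le N(x)$ for all $x\in H$ and $u\in U$.

By Rademacher's theorem, $N$ is differentiable at almost every $u\in U$. Fix such a $u$. For $x\in H$, put $w=x-\Pi_ux$. Then $\Pi_u(u+sw)=u$ for all real $s$. Hence $s\mapsto N(u+sw)$ has a minimum at $0$, and $N'(u)w=0$. By homogeneity, $N'(u)u=N(u)>0$. Therefore
\[
\Pi_ux=\frac{N'(u)x}{N(u)}\,u ,
\]
which is linear in $x$. Since $\|x-\Pi_ux\|\le\|x\|$, the map $I-\Pi_u$ is a linear projection of norm one with kernel $\R u$.

Such vectors $u$ are dense. A limit of norm-one projections of rank $\dim H-1$ is again such a projection. So by compactness, every line is the kernel of a norm-one projection. Blaschke's theorem makes $H$ Euclidean, a contradiction.

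\paragraph{Step 2: closing a chain.}
Cover the unit sphere by $J$ sets of diameter at most $1/4$, and take a chain with gain greater than $8^J$. Each step multiplies the norm by at most $2$. So the chain has a subsequence of $J+1$ terms in which each norm is at least four times the previous one. Two of them, $x_i$ and $x_j$ with $i<j$, have directions within $1/4$ of each other. By \eqref{eq:proj}, $\Pi_{x_i}x_j=bx_i$ with $b\ge\frac12\|x_j\|/\|x_i\|\ge2$.

Thus there is a chain with $x_L=bx_0$ and $b>1$. Take a shortest one; clearly $L\ge2$. Suppose that $x_j=b'x_i$ with $0\le i<j<L$ and $b'>0$. If $b'>1$, then $x_i,\dots,x_j$ is a shorter example. If $b'\le1$, deleting this loop and rescaling the later terms gives a shorter example with factor $b/b'>1$. Hence $x_0,\dots,x_{L-1}$ lie on distinct rays. The lemma holds with $\gamma=b^{1/L}$ and $u_i=\gamma^{-i}x_i$. \qed

\subsection{Proof of Lemma \ref{lem:l1}}\label{app:l1}

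Let $U=(I-\theta B)^{-1}\Lambda$. All its entries are positive, by irreducibility. From $U-\theta BU=\Lambda$ we get $WU=zU-(\beta/\theta)\Lambda$. So, for each $j\ne\mu$, the numbers
\[
Q^j_{\mu\nu}=\frac{W_{\mu\nu}u_\nu(j)}{z\,u_\mu(j)},\qquad\nu\in S,
\]
form a probability vector. They are at least $\kappa W_{\mu\nu}$ for some $\kappa>0$. Now
\[
\|v_\mu(a)-bu_\mu\|=\sum_ju_\mu(j)\,|b_j-b|,\qquad b_j=\frac{v_\mu(a)(j)}{u_\mu(j)},
\]
and $b_j=z\sum_\nu Q^j_{\mu\nu}a_\nu$ for $j\ne\mu$. Every minimizer $b$ is a weighted median of the $b_j$. The indices $j\ne\mu$ carry more than half of the weight, so $b$ lies in the convex hull of $\{b_j:j\ne\mu\}$. The corresponding convex combination of the vectors $Q^j_{\mu\cdot}$ is the row required in (A1). \qed

\end{document}
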